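# Optimal iteration-complexity of first-order penalty methods: the cost of complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the first-order complexity of computing near primal-dual optimal solutions, in the sense of Lan and Monteiro, of smooth convex programs with an affine conic constraint over a simple compact set. Their notion requires exact complementarity. We treat it together with all of its relaxations, using separate tolerances for feasibility, stationarity and complementarity. We give a quadratic penalty method and prove that no deterministic first-order method improves on its worst-case bound by more than an absolute constant factor, jointly in the three tolerances and the problem parameters. For exact complementarity, the method removes the logarithmic factor from the bound of Lan and Monteiro, and the resulting bound is optimal even for linear inequality constraints. The method does not need a Lagrange multiplier to exist. When no bound on a multiplier is assumed, the optimal complexity is $\Theta(\epsilon^{-3/2})$.

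**Keywords:** Convex programming, quadratic penalty method, complementarity, lower complexity bound

**AMS subject classification:** 90C25, 90C60, 90C06, 49M37

## 1 Introduction

We study the convex programming (CP) problem

$$f^*:=\min\{f(x):\mathcal A(x)\in\mathcal K^*,\ x\in X\}.\tag{1}$$

Here $X\subseteq\Re^n$ is a compact convex set of diameter at most $D$, and $f$ is convex with $L$-Lipschitz gradient on $X$. The map $\mathcal A:\Re^n\to\Re^m$ is affine, with linear part of norm at most $a$, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K$.

Lan and Monteiro [4] seek a pair $(x,\lambda)$ with infeasibility at most $\epsilon_p$, dual residual at most $\epsilon_d$, and $\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle=0$. For linear inequalities, the last condition says that constraints which hold strictly at $x$ have zero multipliers. Assuming that a Lagrange multiplier $\lambda^*$ exists, they compute such a pair in $\mathcal O(S\log S)$ iterations [4, Theorem 28 and Corollary 29], where

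$$S:=2+\sqrt{\frac{LD}{\epsilon_d}}+\frac{aD}{\epsilon_p}+a\sqrt{\frac{D\|\lambda^*\|}{\epsilon_p\epsilon_d}}.\tag{2}$$

Later work has mostly used a single tolerance $\epsilon$. For equality constraints, where complementarity is vacuous, Burns and Liang [2] obtain $\tilde{\mathcal O}(\epsilon^{-1})$, and Sujanani, Ghadimi and Wolkowicz [13] obtain $\mathcal O(\epsilon^{-1})$. For conic constraints, Lu and Zhou [7] obtain $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$, and accelerated methods for monotone inclusions [3] give $\mathcal O(\epsilon^{-1})$. These conic results use a weaker notion, in which $\mathcal A(x)$ only has to lie within $\epsilon$ of a point of $\mathcal K^*$ orthogonal to $\lambda$. This bounds $|\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle|$ by $\epsilon\|\lambda\|$ but does not make it zero.

Without a multiplier, Necoara, Patrascu and Glineur [8] prove an $\mathcal O(\epsilon^{-3/2})$ bound for objective accuracy and feasibility. The lower bounds of Ouyang and Xu [11] for affinely constrained problems concern the same two quantities. To our knowledge, it was not known whether the last term of (2) is necessary.

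We settle this question, and more generally find the cost of achieving $|\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle|\le\epsilon_c$ for any $\epsilon_c\ge0$. Let $\Gamma=\max\{\|\lambda^*\|\epsilon_p,D\epsilon_d\}$, and let $\eta$ be the point of $[D\epsilon_d,\Gamma]$ nearest to $\epsilon_c$. Once $aD/\epsilon_p$ exceeds an absolute constant, the optimal deterministic complexity is

$$\Theta\left(\sqrt{\frac{LD}{\epsilon_d}}+\frac{aD}{\epsilon_p}\sqrt{\frac{\Gamma}{\eta}}\,\log\frac{2\eta}{D\epsilon_d}\right).\tag{3}$$

The upper bound holds for every cone, and only its first term counts evaluations of $\nabla f$. In it, $\|\lambda^*\|\epsilon_p$ can be replaced by a quantity that is no larger and is finite for every feasible problem. The lower bound holds for a single second-order cone constraint. For $\epsilon_c=0$, (3) equals $\Theta(S)$, and we prove this lower bound for linear inequalities as well.

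The main new results are the lower bounds and the dependence on $\epsilon_c$. For $\epsilon_c=0$, the upper bound combines the perturbation and guess-and-check ideas of [4] with two later tools: gradient sliding [5], and increasing regularization for making gradients small [1, 6]. For larger $\epsilon_c$, we add augmented Lagrangian steps [12] on the penalized problem. The lower bounds build on the chain matrices and resisting oracles of [9, 10, 11]. The orthant is not invariant under rotations, so for linear inequalities we hide the chain by replicating the constraints.

Section 2 defines the approximate solutions, and Section 3 collects technical results. Section 4 presents the penalty method and its complexity (Theorem 9). Section 5 proves the lower bounds (Theorem 16). The Appendix contains one deferred proof.

### 1.1 Notation and terminology

All vector norms are Euclidean, and $\mathcal B(r)$ is the closed ball of radius $r$ about the origin. For a closed convex set $C$, we write $\Pi_C$, $d_C$ and $\mathcal N_C$ for its projection, distance function and normal cone. The linear part of $\mathcal A$ is $\mathcal A_0$. For differentiable $\phi$, let

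$$l_\phi(x;y):=\phi(y)+\langle\nabla\phi(y),x-y\rangle,\qquad \operatorname{res}_\phi(x):=\operatorname{dist}\big(0,\nabla\phi(x)+\mathcal N_X(x)\big).$$

A function is $M$-smooth if its gradient is $M$-Lipschitz on $X$. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are absolute. An *iteration* consists of $\mathcal O(1)$ vector operations, products with $\mathcal A_0$ and $\mathcal A_0^*$, and projections onto $X$ and $\mathcal K^*$. Evaluations of $\nabla f$ are counted separately.

## 2 Problem of interest

**Assumption 1** *Problem (1) is feasible, and the bounds $D>0$, $L\ge0$ and $a>0$ are known.*

By compactness, (1) has an optimal solution $x^*$. A Lagrange multiplier is a vector $\lambda^*\in-\mathcal K$ with $f^*=\min_{x\in X}\{f(x)+\langle\lambda^*,\mathcal A(x)\rangle\}$. We do not assume that one exists. The dual residual of a pair is

$$\operatorname{res}(x,\lambda):=\operatorname{dist}\big(0,\nabla f(x)+\mathcal A_0^*\lambda+\mathcal N_X(x)\big).$$

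**Definition 1** *Let $\epsilon_p,\epsilon_d>0$ and $\epsilon_c\in[0,\infty]$. A pair $(x,\lambda)\in X\times(-\mathcal K)$ is an $(\epsilon_p,\epsilon_d,\epsilon_c)$-solution of (1) if*

$$d_{\mathcal K^*}(\mathcal A(x))\le\epsilon_p,\qquad \operatorname{res}(x,\lambda)\le\epsilon_d,\qquad |\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle|\le\epsilon_c.$$

The case $\epsilon_c=0$ is exactly [4, Definition 2]. In place of the norm of a multiplier, our analysis uses

$$\Delta:=f^*-\min\{f(x):x\in X,\ d_{\mathcal K^*}(\mathcal A(x))\le\epsilon_p\}.$$

**Proposition 1** *The following statements hold:*

*a) $0\le\Delta\le f^*-\min_Xf$, and $\Delta\le\|\lambda^*\|\epsilon_p$ for every Lagrange multiplier $\lambda^*$;*

*b) $f^*-f(x)\le\Delta\max\{1,d_{\mathcal K^*}(\mathcal A(x))/\epsilon_p\}$ for every $x\in X$.*

*Proof.* Write $d=d_{\mathcal K^*}(\mathcal A(x))$. The first claim in a) is immediate. The second follows from $f^*\le f(x)+\langle\lambda^*,\mathcal A(x)\rangle\le f(x)+\|\lambda^*\|d$.

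Part b) is clear if $d\le\epsilon_p$. Otherwise let $t=\epsilon_p/d$. By convexity, $tx+(1-t)x^*$ has infeasibility at most $\epsilon_p$. Hence $f^*-\Delta\le tf(x)+(1-t)f^*$, which gives b). ∎

Given a number $\Gamma\ge D\epsilon_d$, we use the notation

$$N:=\frac{aD}{\epsilon_p},\qquad \eta_0:=D\epsilon_d,\qquad \eta:=\min\{\Gamma,\max\{\epsilon_c,\eta_0\}\}.\tag{4}$$

## 3 Technical results

This section has three parts. They treat shifted penalties, the inner solver, and the computation of points with small residual.

### 3.1 Shifted penalties and the optimality conditions

Call $(s,\lambda)\in\mathcal K^*\times(-\mathcal K)$ *complementary* if $\langle s,\lambda\rangle=0$. Any two complementary pairs satisfy

$$\langle s-s',\lambda-\lambda'\rangle=|\langle s,\lambda'\rangle|+|\langle s',\lambda\rangle|\ge0.\tag{5}$$

By Moreau's decomposition, every $w$ is the sum of the complementary pair $(\Pi_{\mathcal K^*}(w),\Pi_{-\mathcal K}(w))$. The next lemma shows that a perturbation of this decomposition affects complementarity only to second order.

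**Lemma 2** *Let $(s,\lambda)$ be complementary, let $\rho>0$, and let $w=s+\lambda/\rho+u$. Then $|\langle\lambda,\Pi_{\mathcal K^*}(w)\rangle|\le\rho\|u\|^2/4$.*

*Proof.* Let $w=s'+n'$ be the Moreau decomposition. Since $u=(s'-s)+(n'-\lambda/\rho)$, relation (5) gives

$$\|u\|^2/4\ge\langle s'-s,n'-\lambda/\rho\rangle\ge|\langle s',\lambda\rangle|/\rho.\qquad∎$$

For $\varrho>0$ and $c\in\Re^m$, the *penalty with parameters $(\varrho,c)$* and its multiplier map are

$$p(x):=\frac\varrho2\,d_{\mathcal K^*}(\mathcal A(x)+c)^2,\qquad \Lambda(x):=\varrho\,\Pi_{-\mathcal K}(\mathcal A(x)+c).$$

With $s(x):=\Pi_{\mathcal K^*}(\mathcal A(x)+c)$, the pair $(s(x),\Lambda(x))$ is complementary and

$$\mathcal A(x)+c=s(x)+\Lambda(x)/\varrho.\tag{6}$$

The function $\frac\varrho2d_{\mathcal K^*}^2$ is convex on $\Re^m$ and has the $\varrho$-Lipschitz gradient $\varrho\Pi_{-\mathcal K}$. Thus $\nabla p=\mathcal A_0^*\Lambda$, and $p$ is $\varrho a^2$-smooth. The standard lower estimate for smooth convex functions [10, Theorem 2.1.5] gives

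$$p(x')\ge l_p(x';x)+\frac1{2\varrho}\|\Lambda(x')-\Lambda(x)\|^2.\tag{7}$$

Finally, monotonicity of $\nabla f+\mathcal N_X$ shows that, for $x,x'\in X$ and any $\lambda,\lambda'$,

$$\langle\lambda-\lambda',\mathcal A(x)-\mathcal A(x')\rangle\le D\,[\operatorname{res}(x,\lambda)+\operatorname{res}(x',\lambda')].\tag{8}$$

### 3.2 Accelerated gradient sliding

We use the Euclidean case of a result of Lan and Ouyang [5, Corollary 2.1].

**Theorem 3** *Let $g$ and $h$ be convex and, respectively, $L_1$- and $L_2$-smooth, with $0<L_1\le L_2$. Let $z$ minimize $g+h$ over $X$. Given $y\in X$ and $k\ge1$, accelerated gradient sliding computes $y^+\in X$ with*

$$(g+h)(y^+)-(g+h)(z)\le15L_1\|y-z\|^2/k^2.$$

*It uses $k$ evaluations of $\nabla g$, and $k\lceil\sqrt{L_2/L_1}\rceil$ evaluations of $\nabla h$ and projections onto $X$.*

**Corollary 4** *Let $\Psi=g+p+\frac\sigma2\|\cdot-v\|^2$, where $g$ is convex and $L_g$-smooth, $p$ is an $M$-smooth penalty, and $\sigma>0$. From $y\in X$ one can compute $y^+\in X$ with*

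$$\Psi(y^+)-\Psi(x)\le\frac\sigma{32}\|y-x\|^2\qquad\forall x\in X,\tag{9}$$

*using $\mathcal O(1+\sqrt{L_g/\sigma})$ evaluations of $\nabla g$ and $\mathcal O(1+\sqrt{(L_g+M)/\sigma})$ iterations. In particular, the minimizer $z$ of $\Psi$ over $X$ satisfies $\|y^+-z\|\le\|y-z\|/4$.*

*Proof.* Apply Theorem 3 with $h=\Psi-g$, $L_1=L_g+\sigma$, $L_2=L_1+M$ and $k=\lceil\sqrt{960L_1/\sigma}\rceil$. Strong convexity gives $\Psi(x)-\Psi(z)\ge\frac\sigma2\|x-z\|^2$, so

$$\Psi(y^+)-\Psi(z)\le\frac\sigma{64}\|y-z\|^2\le\frac\sigma{32}\|y-x\|^2+\Psi(x)-\Psi(z).$$

This proves (9). For the last claim, take $x=z$ and use strong convexity again. ∎

### 3.3 Computation of a point with small residual

The following is a sliding version of the gradient minimization result of [6]. We prove it in the Appendix.

**Proposition 5** *Let $p$ be an $M$-smooth penalty or zero, and let $\epsilon>0$. A point $x\in X$ with $\operatorname{res}_{f+p}(x)\le\epsilon$ can be computed using $\mathcal O(1+\sqrt{LD/\epsilon})$ evaluations of $\nabla f$ and $\mathcal O(1+\sqrt{(L+M)D/\epsilon})$ iterations.*

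## 4 The quadratic penalty method

This section proves the upper bound in (3). Subsection 4.1 selects the penalty parameter, and Subsection 4.2 computes the solution.

If $N\le1$, every point of $X$ has infeasibility at most $\epsilon_p$. In that case it suffices to take $\lambda=0$ and apply Proposition 5 with $p=0$. We therefore assume $N\ge1$.

### 4.1 Perturbed subproblems and the choice of the penalty parameter

Fix $\bar x\in X$ and set

$$\omega:=\epsilon_p/6,\qquad \gamma_j:=2^j\epsilon_d/D\quad(j\ge0).$$

For a penalty $p$ with parameters $(\varrho,c)$, the subproblem of level $j$ is

$$\min_{x\in X}\Big\{\Psi(x):=f(x)+p(x)+\frac{\gamma_j}2\|x-\bar x\|^2\Big\}.\tag{10}$$

Its solution $z$ satisfies

$$0\in\nabla f(z)+\mathcal A_0^*\Lambda(z)+\gamma_j(z-\bar x)+\mathcal N_X(z),\qquad \operatorname{res}(z,\Lambda(z))\le\gamma_jD.\tag{11}$$

Define $\operatorname{Solve}(j,p,y)$ as follows. If $\gamma_j<32L$, apply Corollary 4 to (10) from $y$, and put $\delta_j:=0$. Otherwise, do the same with $f$ replaced by $l_f(\cdot;\bar x)$, and put $\delta_j:=L/\gamma_j$. Then $\sum_{j\ge0}\delta_j\le1/16$.

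A call takes $\mathcal O(1+\sqrt{L/\gamma_j}+a\sqrt{\varrho/\gamma_j})$ iterations. Once $\nabla f(\bar x)$ is stored, it takes $\mathcal O(\sqrt{L/\gamma_j})$ evaluations of $\nabla f$, because the second case needs none.

**Lemma 6** *The point $y^+=\operatorname{Solve}(j,p,y)$ and the solution $z$ of (10) satisfy*

$$\gamma_j\|y^+-z\|^2+\frac1\varrho\|\Lambda(y^+)-\Lambda(z)\|^2\le\gamma_j\Big(\frac1{16}\|y-z\|^2+\delta_jD^2\Big).$$

*Proof.* By (7) and the optimality of $z$, the left side is at most $2[\Psi(y^+)-\Psi(z)]$. Now use (9) with $x=z$. In the linearized case, also use $0\le f-l_f(\cdot;\bar x)\le LD^2/2$ on $X$. ∎

**Search Procedure:**

1) Set $j=0$.

2) Set $\rho=\gamma_jD^2/\omega^2$. Let $p$ have parameters $(\rho,0)$, and compute $y=\operatorname{Solve}(j,p,\bar x)$.

3) If $d_{\mathcal K^*}(\mathcal A(y))\le2\omega$, **stop** and return $J=j$ and $\rho$. Otherwise increase $j$ by one and go to step 2.

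**Proposition 7** *If $\Gamma\ge\max\{\Delta,\eta_0\}$, the Search Procedure stops with $2^J\le4\Gamma/\eta_0$. Moreover, there are $\hat z\in X$ and a complementary pair $(\hat s,\hat\mu)$ with*

$$\mathcal A(\hat z)=\hat s+\hat\mu/\rho,\qquad \|\hat\mu\|/\rho\le5\omega/2,\qquad \operatorname{res}(\hat z,\hat\mu)\le\gamma_JD.\tag{12}$$

*Proof.* Let $z$ solve the subproblem in step 2, and put $d=d_{\mathcal K^*}(\mathcal A(z))=\|\Lambda(z)\|/\rho$. Lemma 6 gives

$$|d_{\mathcal K^*}(\mathcal A(y))-d|\le\|\Lambda(y)-\Lambda(z)\|/\rho\le\omega/2.$$

At termination, (12) therefore follows from (6) and (11), with $\hat z=z$.

Suppose now that $\rho\omega^2=2^j\eta_0\ge2\Gamma$. From $\Psi(z)\le\Psi(x^*)\le f^*+\rho\omega^2/2$ and Proposition 1(b),

$$d^2\le\omega^2\big(1+\max\{1,d/(6\omega)\}\big).$$

This excludes $d>6\omega$, and so gives $d\le\sqrt2\,\omega$. Since $\sqrt2+1/2<2$, the test in step 3 succeeds. ∎

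### 4.2 Computation of a primal-dual approximate solution

We keep $\rho$ fixed and look for a pair as in Lemma 2. When $\epsilon_c$ permits $u\ne0$, we use that freedom to reduce the curvature of the subproblems along with $\gamma_j$.

**Penalty Algorithm:**

1) Obtain $J$ and $\rho$ from the Search Procedure. Let $I$ be the largest integer in $\{1,\dots,J\}$ with $2^{I+1}\eta_0\le\epsilon_c$, or $I=0$ if there is none. Set $t_j=2^{j-I}\rho$ and $x_{I+1}=\bar x$.

2) For $j=I,I-1,\dots,0$, let $p_j$ be the penalty with parameters
$$(\rho,0)\ \text{ if }j=I,\qquad \big((\rho^{-1}+t_j^{-1})^{-1},\ \lambda_{j+1}/t_j\big)\ \text{ if }j<I,$$
and let $\Lambda_j$ and $s_j$ be its associated maps. Compute $x_j=\operatorname{Solve}(j,p_j,x_{j+1})$ and $\lambda_j=\Lambda_j(x_j)$.

3) Use Proposition 5 to find $\tilde x$ with $\operatorname{res}_{f+p_0}(\tilde x)\le\epsilon_d$. Return $\tilde x$ and $\tilde\lambda=\Lambda_0(\tilde x)$.

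**end**

The first parameter of $p_j$ is at most $t_j$, and the ratio

$$\theta:=\gamma_j/t_j=\gamma_I/\rho=2^{I-J}\omega^2/D^2\tag{13}$$

does not depend on $j$. Define $u_I(x):=0$ and, for $j<I$, $u_j(x):=(\Lambda_j(x)-\lambda_{j+1})/t_j$. In both cases, (6) becomes

$$\mathcal A(x)=s_j(x)+\Lambda_j(x)/\rho+u_j(x).\tag{14}$$

Let $z_j$ be the exact solution of the level-$j$ subproblem in step 2. The next result shows that the errors $u_j$ do not accumulate over the levels.

**Proposition 8** $\|u_0(z_0)\|^2\le2\theta D^2$.

*Proof.* Abbreviate $u_j=u_j(z_j)$ and $\mu_j=\Lambda_j(z_j)$, and put

$$v_j=z_j-\bar x,\qquad e_j=(\lambda_j-\mu_j)/t_j,\qquad E_j=\|e_j\|^2+\theta\|x_j-z_j\|^2.$$

Dividing the inequality of Lemma 6 by $t_j$ gives $E_j\le\theta(\|x_{j+1}-z_j\|^2/16+\delta_jD^2)$. Hence

$$8E_I\le(\tfrac12+8\delta_I)\theta D^2,\qquad 8E_j\le E_{j+1}+\theta\|v_j-v_{j+1}\|^2+8\delta_j\theta D^2\quad(j<I).\tag{15}$$

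Fix $j<I$. The inclusions (11) at levels $j$ and $j+1$, together with monotonicity of $\nabla f+\mathcal N_X$, imply

$$\langle\mu_j-\mu_{j+1},\mathcal A(z_j)-\mathcal A(z_{j+1})\rangle+\gamma_j\langle v_j-2v_{j+1},v_j-v_{j+1}\rangle\le0.$$

By (5) and (14), the first term is at least $\langle\mu_j-\mu_{j+1},u_j-u_{j+1}\rangle$. Also $\mu_j-\mu_{j+1}=t_j(u_j+2e_{j+1})$. Divide by $t_j/2$ and use

$$2\langle u_j+2e_{j+1},u_j-u_{j+1}\rangle\ge\|u_j\|^2-\|u_{j+1}\|^2-4\|e_{j+1}\|^2,$$

$$2\langle v_j-2v_{j+1},v_j-v_{j+1}\rangle=3\|v_j-v_{j+1}\|^2-\|v_j\|^2+\|v_{j+1}\|^2.$$

The result is

$$\|u_j\|^2-\theta\|v_j\|^2+3\theta\|v_j-v_{j+1}\|^2\le\|u_{j+1}\|^2-\theta\|v_{j+1}\|^2+4E_{j+1}.$$

Set $V_j=\|u_j\|^2-\theta\|v_j\|^2+8E_j$. Adding the second inequality of (15) gives $V_j\le V_{j+1}+8\delta_j\theta D^2$. Since $u_I=0$, we have $V_I\le8E_I$. Therefore

$$V_0\le\Big(\frac12+8\sum_j\delta_j\Big)\theta D^2\le\theta D^2.$$

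The claim follows from $\|v_0\|\le D$. ∎

**Theorem 9** *Let Assumption 1 hold, let $N\ge1$, and let $\Gamma$ be any number with $\Gamma\ge\max\{\Delta,\eta_0\}$. The Penalty Algorithm, which uses neither $\Gamma$ nor $\Delta$, returns an $(\epsilon_p,\epsilon_d,\epsilon_c)$-solution of (1). It takes $\mathcal O(1+\sqrt{LD/\epsilon_d})$ evaluations of $\nabla f$ and*

$$\mathcal O\left(\sqrt{\frac{LD}{\epsilon_d}}+N\sqrt{\frac\Gamma\eta}\,\log\frac{2\eta}{\eta_0}\right)\tag{16}$$

*iterations.*

*Proof.* By construction, $\tilde\lambda\in-\mathcal K$ and $\operatorname{res}(\tilde x,\tilde\lambda)\le\epsilon_d=\gamma_0D$. Put $\tilde u=u_0(\tilde x)$.

*Complementarity.* If $I=0$, then $\tilde u=0$, and (14) and Lemma 2 give exact complementarity. Suppose $I\ge1$. Add (7) for the two orderings of $\tilde x$ and $z_0$, and apply (8) and (11). This gives

$$t_0\|\tilde u-u_0(z_0)\|^2=\|\tilde\lambda-\Lambda_0(z_0)\|^2/t_0\le2\gamma_0D^2.$$

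With Proposition 8 and (13), we obtain

$$\|\tilde u\|^2\le8\theta D^2\le8\omega^2,\tag{17}$$

which also holds when $I=0$. For $I\ge1$, Lemma 2 now bounds the complementarity error by $2\rho\theta D^2=2^{I+1}\eta_0\le\epsilon_c$.

*Feasibility.* Let $h=(\tilde\lambda-\hat\mu)/\rho$. By (5), (8), (12) and (14),

$$\rho\langle h,h+\tilde u\rangle\le(\gamma_0+\gamma_J)D^2\le2\rho\omega^2.$$

Thus $\|h+\tilde u/2\|^2\le2\omega^2+\|\tilde u\|^2/4\le4\omega^2$ by (17). Using (14) once more,

$$d_{\mathcal K^*}(\mathcal A(\tilde x))\le\frac{\|\hat\mu\|}\rho+\Big\|h+\frac{\tilde u}2\Big\|+\frac{\|\tilde u\|}2\le\Big(\frac52+2+\sqrt2\Big)\omega<\epsilon_p.$$

*Complexity.* Each level is visited at most twice, and $\sum_j\sqrt{L/\gamma_j}=\mathcal O(\sqrt{LD/\epsilon_d})$. Together with Proposition 5, this proves the bound on gradient evaluations and accounts for the first term of (16).

Each search step costs a further $\mathcal O(N)$ iterations. Step 3 and each level of step 2 cost a further $\mathcal O(a/\sqrt\theta)=\mathcal O(N2^{(J-I)/2})$. Since $J+1\le(I+1)(J-I+1)$, these costs sum to $\mathcal O(N2^{(J-I)/2}(I+1))$.

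Proposition 7 and the choice of $I$ give $2^I\eta_0\le\min\{4\Gamma,\max\{\epsilon_c,\eta_0\}\}\le4\eta$. If $I<J$, then $2^{I+2}\eta_0\ge\max\{\epsilon_c,\eta_0\}\ge\eta$, so $2^{J-I}\le16\Gamma/\eta$. The last inequality is trivial if $I=J$. This proves (16). ∎

**Corollary 10** *If (1) has a Lagrange multiplier $\lambda^*$, an $(\epsilon_p,\epsilon_d,0)$-solution can be computed in $\mathcal O(S)$ iterations, with $S$ as in (2), and $\mathcal O(1+\sqrt{LD/\epsilon_d})$ evaluations of $\nabla f$.*

*Proof.* By Proposition 1(a), we may take $\Gamma=\max\{\|\lambda^*\|\epsilon_p,\eta_0\}$ in Theorem 9. Here $\eta=\eta_0$. ∎

For a limited number of linear inequalities, exact complementarity can be cheaper.

**Corollary 11** *In the setting of Theorem 9, let $\mathcal K=\mathbf R^m_+$. Then an $(\epsilon_p,\epsilon_d,0)$-solution can be computed in $\mathcal O(\sqrt{LD/\epsilon_d}+\sqrt m\,N\log(2\Gamma/\eta_0))$ iterations.*

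*Proof.* Let $\epsilon'=\epsilon_p/(2\sqrt m)$. Run the algorithm on the constraint $\mathcal A(x)+\epsilon'\mathbf 1\ge0$, with tolerances $(\epsilon',\epsilon_d,\infty)$. Every $\epsilon'$-feasible point of this relaxed problem is $\epsilon_p$-feasible for (1), and its optimal value is at most $f^*$. Hence its value of $\Delta$ is at most $\Gamma$, and Theorem 9 gives the iteration bound. If $\tilde\lambda_i\ne0$, then (14) and (17) give $\mathcal A(\tilde x)_i+\epsilon'\le\|\tilde u\|<\epsilon'$. So $\mathcal A(\tilde x)_i<0$, and complementarity is exact. ∎

## 5 Lower complexity bounds

This section shows that Theorem 9 is optimal. Subsection 5.1 recalls two classical bounds. Subsections 5.2 and 5.3 treat the second-order cone and the orthant, and Subsection 5.4 combines the results.

We consider deterministic methods that are given $X$, $\mathcal K$, $\mathcal A(0)$ and all numerical parameters. An oracle call at $(x,\lambda)$ returns $f(x)$, $\nabla f(x)$, $\mathcal A_0x$ and $\mathcal A_0^*\lambda$. All other computation is free, and no linear span condition is imposed. An iteration of the Penalty Algorithm uses $\mathcal O(1)$ calls.

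Fix $L$, $a$, $D$, a number $R\ge0$, and tolerances with $N\ge576$. Let $\mathcal P_{\rm soc}$ be the class of instances, in all dimensions, that obey these bounds, have a Lagrange multiplier of norm at most $R$, and have $\mathcal K=\{(t,w):\|w\|\le t\}$. Define $\mathcal P_+$ in the same way with $\mathcal K$ a nonnegative orthant. A method *solves a class in $T$ calls* if it returns an $(\epsilon_p,\epsilon_d,\epsilon_c)$-solution of each instance within $T$ calls.

Throughout this section, $\eta$ is given by (4) and

$$\Gamma:=\max\{R\epsilon_p,\eta_0\},\qquad q:=2(T+1),\qquad r:=\frac D4,\qquad \beta:=\frac r{2\sqrt q},\qquad \sigma:=\frac{4\epsilon_p}r=\frac{16a}N.$$

The auxiliary symbols of Section 4 are no longer in use.

### 5.1 The resisting oracle

The arguments in this subsection are standard [9, 10, 11]. We include them in the form needed here.

**Lemma 12** *Fix a tridiagonal $B\in\mathbf R^{q\times q}$ and a scalar $\alpha$. For $U\in\mathbf R^{2q\times q}$ with orthonormal columns $u_i$, let $A_U=\alpha I+U(B-\alpha I)U^T$. Consider instances indexed by $U$ whose initial data depend only on $u_1$. Suppose that each query determines vectors $x,\nu\in\mathbf R^{2q}$ such that the answer depends on $U$ only through $u_1$, $A_Ux$ and $A_U^T\nu$. Regard the output of a method making $T$ calls as query $T+1$. Then, for some $U$, the two vectors of the output are orthogonal to $u_{T+2},\dots,u_q$.*

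*Proof.* Fix $u_1$. On receiving query $t\le T+1$, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to the vectors of the first $t$ queries. Choose the remaining columns orthogonal to all earlier columns and all query vectors. There are at most $q$ query vectors, so dimension $2q$ suffices.

For query $t$, the vectors $U^Tx$ and $U^T\nu$ are supported on the first $t$ coordinates. Since $B$ is tridiagonal, the answer involves only $u_1,\dots,u_{t+1}$. It is therefore consistent with all later choices. ∎

**Proposition 13** *If a method solves $\mathcal P_{\rm soc}$ or $\mathcal P_+$ in $T$ calls, then $q^2\ge LD/(128\epsilon_d)$ and $q\ge N/23$.*

*Proof.* Define $G\in\mathbf R^{q\times q}$ by $(Gy)_1=y_1$ and $(Gy)_i=y_i-y_{i-1}$ for $i>1$. Then $\|G\|\le2$ and $\|G^{-1}\|\le q$. Let $e_1$ be the first unit vector. If $y_q=0$, the entries of $Gy-\beta e_1$ sum to $-\beta$, so

$$\|Gy-\beta e_1\|\ge\frac r{2q},\qquad \|G^T(Gy-\beta e_1)\|\ge\frac r{2q^2}.\tag{18}$$

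Take $X=\mathcal B(r)$. The point $x^*=\beta U\mathbf 1$ has norm $r/2$ and solves $GU^Tx=\beta e_1$. Both instances below have the multiplier zero. By Lemma 12 with $\alpha=0$, we may assume in each case that the output satisfies $(U^Tx)_q=0$.

First let $\mathcal A\equiv0$ and $f(x)=\frac L8\|GU^Tx-\beta e_1\|^2$, using $B=G^TG$. Stationarity gives $v=\nabla f(x)+sx$ with $\|v\|\le\epsilon_d$, where $s\ge0$, and $s=0$ unless $\|x\|=r$. Then

$$\tfrac32r\epsilon_d\ge\langle v,x-x^*\rangle\ge\tfrac12sr^2.$$

Hence $\|\nabla f(x)\|\le4\epsilon_d$, and (18) gives the first claim.

Next let $f\equiv0$ and $w(x)=\frac a2U(GU^Tx-\beta e_1)$, using $B=G$. Take $\mathcal A=(0,w)$ for the second-order cone and $\mathcal A=(w,-w)/\sqrt2$ for the orthant. In both cases the infeasibility is $\|w\|/\sqrt2$, which is at least $aD/(16\sqrt2\,q)$ by (18). This gives the second claim. ∎

### 5.2 A second-order cone constraint

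In the next instance, the curvature of the cone keeps every approximate solution in the interior of $X$. The method must then solve an ill-conditioned linear system for the multiplier.

**Proposition 14** *If $R\epsilon_p\ge\eta_0$ and a method solves $\mathcal P_{\rm soc}$ in $T$ calls, then*

$$T+1\ge\frac N{576}\sqrt{\frac\Gamma\eta}\,\ln\frac{2\eta}{\eta_0}.$$

*Proof.* Here $\Gamma=R\epsilon_p$. Put

$$\vartheta=36\sqrt{\eta/\Gamma}\le36,\qquad \tau=1-8\vartheta/N\in[\tfrac12,1).$$

Let $B^T$ be lower bidiagonal, with diagonal entries $a/2$ and subdiagonal entries $-a\tau/2$. Let $A=A_U$ with $\alpha=a$. The singular values of $A$ lie between $a(1-\tau)/2=\vartheta\epsilon_p/r$ and $a$.

Let $\nu^\circ$ be the positive multiple of $U(1,\tau,\dots,\tau^{q-1})^T$ with norm $\vartheta R/72$. Then $A^T\nu^\circ$ is a fixed multiple of $u_1$. With $v=(R/2,\nu^\circ)$, define

$$X=[-r,r]\times\mathcal B(r),\qquad w(\xi,x)=(\sigma\xi,Ax),\qquad \mathcal A=(\epsilon_p,w),\qquad f=-\langle v,w\rangle.$$

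The constraint is $\|w\|\le\epsilon_p$. The value $w=\epsilon_pv/\|v\|$ is attained with $|\xi|\le r/4$ and $\|x\|\le r/36$, so $f^*=-\epsilon_p\|v\|$. Thus $(-\|v\|,v)$ is a Lagrange multiplier, of norm $\sqrt2\|v\|\le R$. The instance belongs to $\mathcal P_{\rm soc}$.

Choose $U$ by Lemma 12, and write the output as $(\xi,x)$ and $\lambda=(-\lambda_0,\lambda_1,\nu)$. With $\ell=\max\{\|w\|,\epsilon_p\}$, we have

$$\Pi_{\mathcal K^*}(\mathcal A)=\frac{\epsilon_p+\ell}2\Big(1,\frac w\ell\Big),\qquad d_{\mathcal K^*}(\mathcal A)=\frac{\ell-\epsilon_p}{\sqrt2}.$$

Hence $\ell\le3\epsilon_p$ and $|\xi|<r$. Stationarity in $\xi$ gives $\sigma|\lambda_1-R/2|\le\epsilon_d\le\sigma R/16$, so $\lambda_0\ge\lambda_1\ge R/4$. The vectors $\hat w=w/\ell$ and $\hat\lambda=(\lambda_1,\nu)/\lambda_0$ lie in the unit ball. Therefore

$$|\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A)\rangle|\ge\lambda_0\epsilon_p(1-\langle\hat\lambda,\hat w\rangle)\ge\frac\Gamma8\|\hat w-\hat\lambda\|^2.\tag{19}$$

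We claim that $\|x\|<r$. Suppose instead that $\|x\|=r$, so that $\|Ax\|\ge\vartheta\epsilon_p$. Then $\vartheta\le3$, which implies $\eta<\Gamma$ and hence $\epsilon_c\le\eta$. Stationarity in $x$ gives $\langle\nu-\nu^\circ,Ax\rangle\le r\epsilon_d\le\eta/4$. For $d=Ax/\|Ax\|$, it follows that

$$\langle\nu,d\rangle\le\frac{\vartheta R}{72}+\frac\eta{4\vartheta\epsilon_p}\le\frac{\vartheta R}{48}.$$

Taking the inner product of $\hat w-\hat\lambda$ with $(0,d)$ gives $\|\hat w-\hat\lambda\|\ge\vartheta/3-\vartheta/12=\vartheta/4$. By (19), $\epsilon_c\ge\Gamma\vartheta^2/128>\eta$. This contradiction proves the claim.

The normal cone at $x$ is thus trivial, and $\|A^T(\nu-\nu^\circ)\|\le\epsilon_d$. The last $T+1$ entries of $U^T\nu$ vanish, while those of $U^T\nu^\circ$ have norm at least $\tau^{T+1}\|\nu^\circ\|/\sqrt2$. Consequently,

$$\epsilon_d\ge\frac{\vartheta\epsilon_p}r\cdot\frac{\vartheta R}{72\sqrt2}\,\tau^{T+1}\ge\frac{2\eta}D\,\tau^{T+1}.$$

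The result follows from $\ln(1/\tau)\le2(1-\tau)=16\vartheta/N$. ∎

### 5.3 Linear inequality constraints

For the orthant, we use a chain of inequalities in which every approximate solution has a nonzero last variable. Each inequality is replicated many times. The oracle decides which rows are copies of which inequality only as the queries arrive.

**Proposition 15** *If $\eta<\Gamma$ and a method solves $\mathcal P_+$ in $T$ calls, then $q\ge N\sqrt{\Gamma/\eta}/405$.*

*Proof.* Here $\Gamma=R\epsilon_p>\eta_0$ and $\epsilon_c\le\eta$. Put

$$\alpha=\frac{\epsilon_d}R\le\frac aN,\qquad b=\frac{a\beta}4=\frac{aD}{32\sqrt q},\qquad K=\left\lceil\frac{256q^{3/2}}N\right\rceil^2.$$

Since $q\ge N/23$ by Proposition 13, we have

$$K\ge4q,\qquad \frac{2q\epsilon_p}{\sqrt K}\le\frac b4,\qquad \sqrt K\le\frac{512q^{3/2}}N.\tag{20}$$

Let $m=Kk$ for a large integer $k$, and let $e=\mathbf 1/\sqrt m\in\mathbf R^m$. Below, $o(1)$ denotes a term of norm at most $C/\sqrt k$, where $C$ depends only on $T$ and the fixed parameters.

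*Step 1: the chain.* Consider disjoint sets $S_1,\dots,S_q\subset\{1,\dots,m\}$ of size $k$, and let $P_i$ be the complement of $S_1\cup\dots\cup S_{i-1}$. Define

$$\zeta_i=\frac{\mathbf 1_{S_i}}{\sqrt k}\quad(i\le q),\qquad \zeta_{q+1}=\frac{\mathbf 1_{P_{q+1}}}{(K-q)\sqrt k}.$$

Then $\langle\zeta_i,e\rangle=1/\sqrt K$ for all $i$, and

$$\sqrt K\,e=\zeta_1+\dots+\zeta_q+(K-q)\zeta_{q+1}.\tag{21}$$

For $i\le q$, let $v_i$ be the unit vector supported on $P_i$ that is a positive constant on $S_i$, is constant on $P_{i+1}$, and is orthogonal to $e$. The vectors $e,v_1,\dots,v_q$ form an orthonormal basis of the span of the $\zeta_i$. Moreover, $\zeta_i-\zeta_{i+1}$ is orthogonal to $e$ and to every $v_j$ with $j\notin\{i,i+1\}$. Hence, with $V=[v_1,\dots,v_q]$,

$$\frac a4\sum_{i=1}^qy_i(\zeta_i-\zeta_{i+1})=VBy$$

for a lower bidiagonal matrix $B$ with $\|B\|\le a/2$. Its entries depend on the sizes of the sets but not on which sets are chosen. For $\hat y_i=\beta(1-i/K)$, relation (21) gives $VB\hat y=b(\zeta_1-e/\sqrt K)$, which is a multiple of $v_1$.

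*Step 2: the instance.* Let $X=[-r,r]\times\mathcal B(r)\times\mathcal B(r)\subset\mathbf R\times\mathbf R^{2q}\times\mathbf R^m$, which has diameter less than $D$. Define

$$w(\xi,x,z)=\sigma\xi e+\tilde VB(U^Tx-\hat y)+\alpha z,\qquad \mathcal A=-w,\qquad f=-R(\sigma\xi+\alpha\langle e,z\rangle).$$

The columns of $U$ are chosen as in Lemma 12, orthogonal to the $x$-parts of the queries and of the output. The columns $\tilde v_i$ of $\tilde V$ are chosen at the same times, as follows.

Fix $S_1$ and set $\tilde v_1=v_1$, which determines $\mathcal A(0)$. When column $i\ge2$ is due, let $Q_i$ be the span of $e$ and the dual vectors queried so far. Then $\dim Q_i\le q$.

If $S_i$ is a uniformly random $k$-subset of $P_i$, the matrix $\mathbf E[v_iv_i^T]$ is supported on $P_i\times P_i$ and is invariant under permutations of $P_i$. It annihilates $\mathbf 1$ and has trace one. It is therefore $(|P_i|-1)^{-1}$ times an orthogonal projector. So some choice of $S_i$ satisfies $\|\Pi_{Q_i}v_i\|^2\le q/k$. Make that choice and set $\tilde v_i=v_i-\Pi_{Q_i}v_i$.

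As in Lemma 12, the answer to call $t$ involves only the first $t+1$ columns of $U$ and $\tilde V$. The answers are thus consistent, and

$$\tilde V^Te=0,\qquad \|\tilde V-V\|\le q/\sqrt k,\qquad y_q=0,\tag{22}$$

where $y=U^Tx$ at the output.

For large $k$, we have $\|\mathcal A_0\|\le\sigma+\alpha+a/2+o(1)\le a$. By (22), $f=-R\langle e,w\rangle$. Also $w(0,U\hat y,0)=0$ and $\|\hat y\|\le r/2$. Hence $f^*=0$ and $-Re$ is a Lagrange multiplier, so the instance belongs to $\mathcal P_+$.

*Step 3: bounds on the output.* Write the output multiplier as $-\lambda$, with $\lambda\ge0$. The Lagrangian is then $\langle\lambda-Re,w\rangle$. Feasibility and complementarity give

$$\langle e,w\rangle\le\epsilon_p,\qquad \sum_j\lambda_j\max\{-w_j,0\}\le\eta.\tag{23}$$

Stationarity gives $\langle\lambda-Re,w-w'\rangle\le\eta_0$ for every $w'\in w(X)$. Since $w(X)\supseteq\mathcal B(\alpha r)$, it follows from (23) that $\alpha r\|\lambda-Re\|\le\eta_0+\eta+\Gamma$. In particular, $\|\lambda\|$ is bounded independently of $k$.

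Next, $\sigma\xi\le\epsilon_p+\alpha r\le2\epsilon_p$, so $\xi<r$. Stationarity in $\xi$ then yields $\langle e,\lambda\rangle\ge R-\epsilon_d/\sigma\ge R/2$. Put $\mu_i=\langle\zeta_i,\lambda\rangle\ge0$ and $H=\max_{i\le q+1}\mu_i$. By (21),

$$H\ge\frac R{2\sqrt K}.\tag{24}$$

Let $g=B^TV^T\lambda$, so that $g_i=\frac a4(\mu_i-\mu_{i+1})$. The $x$-gradient of the Lagrangian is $Ug+o(1)$. Stationarity over $\mathcal B(r)$ implies

$$\langle g,y\rangle+r\|g\|\le2r\epsilon_d+o(1).\tag{25}$$

Let $\lambda'$ agree with $\lambda$ on $S_1\cup\dots\cup S_q$ and vanish elsewhere. Stationarity in $z$ gives $\|\alpha(\lambda-Re)+sz\|\le\epsilon_d$ for some $s\ge0$. Taking the inner product with the restriction of $z$ to the same coordinates, we obtain

$$\alpha\langle\lambda',z\rangle\le(\epsilon_d+\alpha R)r=2r\epsilon_d.\tag{26}$$

*Step 4: conclusion.* Put $y_0=\beta$ and $\kappa=\sigma\xi/\sqrt K+b/K$. By (20), $q\kappa\le b/2$. On $S_i$, the vector $\sigma\xi e+VB(y-\hat y)$ equals $[\frac a4(y_i-y_{i-1})+\kappa]\zeta_i$. Using (22), (23), (26) and summation by parts with $y_q=0$, we get

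$$\begin{aligned}-\eta\le\langle\lambda',w\rangle&=\sum_{i=1}^q\mu_i\Big[\frac a4(y_i-y_{i-1})+\kappa\Big]+\alpha\langle\lambda',z\rangle+o(1)\\&\le\langle g,y\rangle-b\mu_1+\frac{bH}2+2r\epsilon_d+o(1).\end{aligned}$$

By (25) and $4r\epsilon_d=\eta_0\le\eta$, this implies

$$b\mu_1+r\|g\|\le bH/2+2\eta+o(1).$$

On the other hand, $H\le\mu_1+\frac4a\sqrt q\,\|g\|$, so $bH\le b\mu_1+r\|g\|$. Hence $bH\le5\eta$ for large $k$. Finally, (20) and (24) give $bH\ge N^2\Gamma/(2^{15}q^2)$, and the claim follows. ∎

### 5.4 Optimality of the penalty method

**Theorem 16** *Let $N\ge576$ and $\Gamma=\max\{R\epsilon_p,\eta_0\}$. There is an absolute constant $c>0$ such that:*

*a) every deterministic method that solves $\mathcal P_{\rm soc}$ in $T$ calls satisfies*

$$T+1\ge c\left(\sqrt{\frac{LD}{\epsilon_d}}+N\sqrt{\frac\Gamma\eta}\,\log\frac{2\eta}{\eta_0}\right);$$

*b) every deterministic method that solves $\mathcal P_+$ in $T$ calls satisfies*

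$$T+1\ge c\left(\sqrt{\frac{LD}{\epsilon_d}}+N\sqrt{\frac\Gamma\eta}\right).$$

*Proof.* Proposition 13 gives the first term in both parts. It also gives the second term in a) when $R\epsilon_p<\eta_0$, and in b) when $\eta=\Gamma$. Propositions 14 and 15 cover the remaining cases. ∎

Theorems 9 and 16(a) prove (3). When $\epsilon_c\le D\epsilon_d$, part b) matches Theorem 9 as well. Thus each of the three nonconstant terms of (2) is necessary, even for linear inequalities.

Part b) extends to semidefinite cones: place $\mathcal A(x)$ on the diagonal, and take the diagonal of the returned multiplier. The bound on gradient evaluations in Theorem 9 is also optimal, because the first instance in Proposition 13 has $\mathcal A\equiv0$.

**Corollary 17** *Consider all feasible instances of (1) with $L=a=D=1$ and $\|\nabla f\|\le1$ on $X$. As $\epsilon\to0$, the optimal deterministic complexity of computing an $(\epsilon,\epsilon,\epsilon_c)$-solution with $0\le\epsilon_c\le\epsilon$ is $\Theta(\epsilon^{-3/2})$. The lower bound holds for linear objectives and linear inequality constraints.*

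*Proof.* Proposition 1(a) gives $\Delta\le1$. Theorem 9 with $\Gamma=1$ and $\eta=\epsilon$ then gives the upper bound.

For the lower bound, take $R=1/(17\epsilon)$. The proof of Proposition 15 uses only two kinds of instances: its own, for which $\|\nabla f\|\le R(\sigma+\alpha)\le1$, and the instance with $f\equiv0$ from Proposition 13. Its conclusion therefore applies, with $N=1/\epsilon$, $\Gamma=1/17$ and $\eta=\epsilon$. ∎

The lower bounds concern deterministic methods in unrestricted dimension. Corollary 11 shows that many constraints are indeed needed for Proposition 15. We make no claim about randomized methods. For the orthant with $\epsilon_c\gg D\epsilon_d$, our upper and lower bounds still differ by the logarithmic factor in (16).

## Appendix

Here we prove Proposition 5. For smooth convex $\phi$ and $\sigma>0$, let

$$P^\phi_\sigma(y):=\operatorname*{argmin}_{x\in X}\Big\{\phi(x)+\frac\sigma2\|x-y\|^2\Big\},\qquad Y^\phi_\sigma(y):=\sigma\|y-P^\phi_\sigma(y)\|.$$

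For $y,z\in X$, we have

$$\operatorname{res}_\phi(P^\phi_\sigma(y))\le Y^\phi_\sigma(y)\le\operatorname{res}_\phi(z)+\sigma\|y-z\|.\tag{27}$$

The first inequality is the optimality condition. For the second, note that $P^\phi_\sigma(z+v/\sigma)=z$ whenever $v\in\nabla\phi(z)+\mathcal N_X(z)$. Nonexpansiveness of $P^\phi_\sigma$ gives $Y^\phi_\sigma(z)\le\|v\|$. Nonexpansiveness of $y\mapsto y-P^\phi_\sigma(y)$ shows that $Y^\phi_\sigma$ is $\sigma$-Lipschitz.

**Lemma 18** *Let $\phi=g+p$, with $g$ and $p$ as in Corollary 4. Given $y\in X$, $\sigma>0$ and $\bar\sigma\le L_g+M$, one can compute $\sigma'\ge\max\{\sigma,\bar\sigma\}$ and $y'\in X$ with*

$$Y^\phi_{\sigma'}(y')\le2Y^\phi_\sigma(y),\qquad \|y'-y\|\le3Y^\phi_\sigma(y)/\sigma$$

*in $\mathcal O(\sqrt{(L_g+M)/\sigma})$ iterations. If $\bar\sigma\le L_g$, this takes $\mathcal O(\sqrt{L_g/\sigma})$ evaluations of $\nabla g$.*

*Proof.* Let $\sigma_i=4^i\sigma$ and $y_0=y$, and let $k\ge0$ be the first index with $\sigma_k\ge\bar\sigma$. For $i<k$, obtain $y_{i+1}$ from $y_i$ by $i+2$ successive applications of Corollary 4 to $\phi+\frac{\sigma_i}2\|\cdot-y_i\|^2$.

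With $z_i=P^\phi_{\sigma_i}(y_i)$ and $Y_i=Y^\phi_{\sigma_i}(y_i)$, we have $\|y_{i+1}-z_i\|\le4^{-i-2}Y_i/\sigma_i$. By (27), $Y_{i+1}\le(1+4^{-i-1})Y_i$, so $Y_i\le2Y_0$ for all $i$. Moreover,

$$\|y_k-y_0\|\le\sum_{i<k}\frac{17Y_i}{16\sigma_i}\le\frac{3Y_0}\sigma.$$

Take $(\sigma',y')=(\sigma_k,y_k)$. The cost bounds follow from $\sigma_i<\bar\sigma$ for $i<k$ and $\sum_i(i+2)2^{-i}<\infty$. ∎

**Lemma 19** *Let $\phi=g+h$ be a sum of smooth convex functions, with $g$ being $\sigma$-smooth. For $y\in X$ and $\hat\phi=l_g(\cdot;y)+h$, we have $Y^{\hat\phi}_\sigma(y)\le2Y^\phi_\sigma(y)$.*

*Proof.* Let $z=P^\phi_\sigma(y)$. The $\sigma$-strongly convex function $\hat\phi+\frac\sigma2\|\cdot-y\|^2$ has residual at most $\|\nabla g(z)-\nabla g(y)\|\le\sigma\|z-y\|$ at $z$. Its minimizer over $X$ is therefore within $\|z-y\|$ of $z$. ∎

**Proof of Proposition 5.** Let $\phi=f+p$, $Y=\epsilon/60$ and $\sigma=Y/D$. Any $y\in X$ satisfies $Y^\phi_\sigma(y)\le Y$.

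Apply Lemma 18 with $\bar\sigma=L$ to obtain $(\sigma',y')$. By Lemma 19, the function $\phi'=l_f(\cdot;y')+p$ satisfies $Y^{\phi'}_{\sigma'}(y')\le4Y$.

Next apply Lemma 18 to $\phi'$ from $(\sigma',y')$, with $\bar\sigma=M$. This uses no gradient of $f$ other than $\nabla f(y')$. It gives $\sigma''\ge\max\{\sigma',M\}$ and $y''$ with

$$Y^{\phi'}_{\sigma''}(y'')\le8Y,\qquad \|y''-y'\|\le12Y/\sigma'.$$

Finally, let $\phi''=l_f(\cdot;y')+l_p(\cdot;y'')$ and $x=P^{\phi''}_{\sigma''}(y'')$, which requires one projection. Lemma 19 gives $\sigma''\|x-y''\|\le16Y$. By (27),

$$\operatorname{res}_\phi(x)\le\operatorname{res}_{\phi''}(x)+M\|x-y''\|+L\|x-y'\|\le16Y+16Y+28Y=\epsilon.$$

The cost bounds follow from Lemma 18. ∎
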